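# Exact Approximation Thresholds for Structured-Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport (UOT) plans are often required to use few groups of entries, such as a few diagonals or a few links shared by many demand scenarios. We determine how well group-sparse plans can be approximated in polynomial time, for arbitrary Csiszár-type marginal penalties that are finite at zero. Each model has a two-variable gain function $\Gamma$, and its approximation threshold is

$$\inf_{a,b>0}\ \frac{\mathbb E\,\Gamma\big(a/(1+N_1),\,b/(1+N_2)\big)}{\Gamma(a,b)},$$

where $N_1,N_2$ are independent Poisson variables of mean one. A rounding algorithm comes arbitrarily close to this ratio, with no regularization or conditioning assumption. Exceeding it is NP-hard, already when the groups are the diagonals of the plan. The threshold is about $0.598$ for Kullback–Leibler penalties, $0.568$ for quadratic penalties and $0.476$ for partial transport. We also find the exact trade-off between sparsity and accuracy, and give constant ratios under every matroid constraint. Finally, we show that sparse process flexibility design is NP-hard to approximate beyond $0.5441$.

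## 1. Introduction

Optimal transport (OT) compares two measures by moving mass between them. In alignment, routing and network design, the plan itself is the output, and it must be simple enough to read or to build. Liu et al. (2023) therefore imposed cardinality constraints on balanced plans. Manupriya et al. (2024) did so for UOT with maximum mean discrepancy (MMD) penalties.

Manupriya et al. treat the improvement over the zero plan as a set function of the support, and they maximize it greedily over a matroid. Their ratios are $1-e^{-\alpha}$ and $(1+1/\alpha)^{-2}$, where $\alpha$ is a restricted curvature divided by a smoothness constant. They name further structured sparsity patterns as future work.

Curvature cannot describe the approximability of unregularized transport. Two different plans on a $2\times2$ block can have the same marginals, so the restricted curvature is zero without a ridge term. This leaves two questions. What ratio is attainable? Is sparse transport as easy as submodular maximization, where the answer is $1-1/e$?

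**Contributions.** We answer both questions for plans supported on at most $K$ groups of entries.

- We give a formula for the approximation threshold of each UOT model, with an algorithm and matching NP-hardness (Theorem 3.1). The threshold lies between $0.476$ and $1-1/e$. It equals $1-1/e$ only when the gain is linear.
- The formula remains exact when the algorithm may use $cK$ groups. Recovering a $1-\epsilon$ fraction of the optimum takes $c\sim1/(4\epsilon)$ for Kullback–Leibler (KL) penalties and $c\sim1/(\pi\epsilon^2)$ for partial transport. For submodular functions, $c=\log(1/\epsilon)$ suffices.
- The same ratio is attained under column-wise sparsity. Under an arbitrary matroid we obtain $0.396$ for every model and $0.563$ for KL (Theorem 3.3).
- For sparse process flexibility design, we obtain the ratio $0.476$ with arbitrary supplies and demands. We also prove hardness at the Karp–Sipser constant $0.54406\ldots$ (Theorem 5.1).

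The proofs are in the appendix.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $V=[m]\times[n]$ index the entries of a plan. The source and target masses $\mu_i,\nu_j$ are positive. Given $c>0$, the variables $N,N_1,N_2$ are independent and Poisson with mean $c$. The default is $c=1$.

### 2.1 Optimal Transport

Let $\varphi_1,\varphi_2:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex, lower semicontinuous and finite at $0$. For costs $C_{ij}\in\mathbb R\cup\{\infty\}$, UOT minimizes

$$\mathcal U(\gamma)=\langle C,\gamma\rangle+\sum_i\mu_i\,\varphi_1\!\Big(\frac{(\gamma\mathbf 1)_i}{\mu_i}\Big)+\sum_j\nu_j\,\varphi_2\!\Big(\frac{(\gamma^\top\mathbf 1)_j}{\nu_j}\Big)$$

over $\gamma\ge0$. An entry $e$ that is allotted source mass $a$ and target mass $b$ can lower this objective by

$$\Gamma_e(a,b)=\sup_{t\ge0}\Big\{-C_et+a\big[\varphi_1(0)-\varphi_1(t/a)\big]+b\big[\varphi_2(0)-\varphi_2(t/b)\big]\Big\}.\tag{1}$$

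Terms with $a=0$ or $b=0$ are read as limits, and we assume that (1) is finite. A forbidden entry has $C_e=\infty$ and $\Gamma_e=0$.

We call a function $\mathbb R_+^2\to\mathbb R_+$ a *gain* if it is concave, nondecreasing and positively homogeneous of degree one. The next lemma is the discrete semi-coupling formulation of UOT (Chizat et al., 2018; Liero et al., 2018).

**Lemma 2.1.** Each $\Gamma_e$ is a gain. For every $E\subseteq V$,

$$\mathcal U(0)-\inf_{\operatorname{supp}\gamma\subseteq E}\mathcal U(\gamma)=\sup\Big\{\sum_{e\in E}\Gamma_e(a_e,b_e):\ a,b\ge0,\ a\mathbf 1\le\mu,\ b^\top\mathbf 1\le\nu\Big\}.$$

### 2.2 Submodularity

A set function $H$ is submodular if $H(S\cup T)+H(S\cap T)\le H(S)+H(T)$ for all $S,T$. The polytope of a matroid is the convex hull of the indicator vectors of its independent sets. Our matroids have no loops and are given by independence oracles. We use submodularity only for auxiliary functions attached to a single row or column.

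## 3. Proposed Method

Let $G_1,\dots,G_M\subseteq V$ be disjoint groups of entries. For $S\subseteq[M]$, define

$$F(S)=\mathcal U(0)-\inf\Big\{\mathcal U(\gamma):\operatorname{supp}\gamma\subseteq\textstyle\bigcup_{g\in S}G_g\Big\},\qquad \mathrm{OPT}=\max_{|S|\le K}F(S).\tag{2}$$

Single-entry groups give the general sparsity constraint of Manupriya et al. (2024). If the groups are the diagonals $\{(i,j):j-i=d\}$, the plan may use only $K$ distinct displacements. Copies of one entry across several scenarios give network design (Section 5.2).

A model is a family $\mathcal G$ of nonzero gains, such as the functions (1) as the cost varies. Its *Poisson ratio* is

$$\rho_c(\mathcal G)=\inf_{\Gamma\in\mathcal G}\ \inf_{a,b>0}\ \frac{c\,\mathbb E\,\Gamma\big(a/(1+N_1),\,b/(1+N_2)\big)}{\Gamma(a,b)}.\tag{3}$$

**Theorem 3.1.** Fix a model $\mathcal G$, a rational $c\ge1$ and $\epsilon>0$. Consider Problem (2) with all gains in $\mathcal G\cup\{0\}$.

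**(a)** A randomized polynomial-time algorithm returns $S$ with $|S|\le cK$ and $\mathbb EF(S)\ge(\rho_c-\epsilon)\,\mathrm{OPT}$.

**(b)** It is NP-hard to find $S$ with $|S|\le cK$ and $F(S)\ge(\rho_c+\epsilon)\,\mathrm{OPT}$. This holds even if the groups are the diagonals, both marginals are uniform, and all entries with nonzero gain have the same gain.

Every model satisfies

$$\frac{\mathbb E\min(N_1,N_2)}{c}\ \le\ \rho_c\ \le\ 1-e^{-c}.\tag{4}$$

The upper bound is strict unless every gain in the model is linear on the open quadrant (Appendix A2.1). At $c=1$ the lower bound is

$$\beta=\mathbb E\min(N_1,N_2)=0.4762\ldots$$

### 3.1 Learning a Group-Sparse Transport Plan

Let $\mathcal P=\{y\in[0,1]^M:\sum_gy_g\le K\}$. We maximize $\sum_g\sum_{e\in G_g}\Gamma_e(a_e,b_e)$ over $y\in\mathcal P$ and $a,b\ge0$, subject to

$$a\mathbf 1\le\mu,\qquad b^\top\mathbf 1\le\nu,\qquad\sum_{j:(i,j)\in G_g}a_{ij}\le y_g\mu_i,\qquad\sum_{i:(i,j)\in G_g}b_{ij}\le y_g\nu_j\quad\text{for all }g,i,j.\tag{5}$$

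By Lemma 2.1, the value $\mathrm{REL}$ of this concave program is at least $\mathrm{OPT}$.

> **Algorithm 1: Rounding under a group budget**
>
> **Input:** an instance of (2), $c$, $\epsilon$.
>
> 1. If $K<4/\epsilon^3$, try every set of at most $K$ groups and return the best.
> 2. Solve (5) to relative accuracy $\epsilon$, and multiply $(y,a,b)$ by $1-\epsilon$.
> 3. Put each group $g$ in $S$ independently with probability $\min(1,cy_g)$.
> 4. If $|S|>cK$, set $S=\emptyset$.
> 5. Return $S$ and the UOT plan restricted to its groups.

For the analysis, fix a feasible point of (5) and discard the groups with $y_g=0$. A selected group would like to give each of its entries the masses $(a_e/y_g,\,b_e/y_g)$. Let $\ell_{gi}$ be the fraction of $\mu_i$ that it then requests. The constraints say that

$$\ell_{gi}\le1,\qquad\sum_gy_g\ell_{gi}\le1.$$

Define $\ell'_{gj}$ in the same way for columns. The next lemma scales these requests to feasibility. It does at least as well as if each request competed with independent Poisson numbers of rivals in its row and in its column.

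**Lemma 3.2.** Let $S$ contain each $g$ independently with probability $\min(1,cy_g)$. For the rows $i$ and columns $j$ met by $G_g$, there are shares $s_{gi}(S),s'_{gj}(S)\in[0,\max(1,cy_g)]$, equal to zero when $g\notin S$, with the following properties.

1. Always $\sum_g\ell_{gi}s_{gi}\le1$. The shares in row $i$ depend only on which groups meeting that row are selected. The same holds for columns.
2. For every gain $\Gamma$ and every $(i,j)\in G_g$,
$$\mathbb E\,\Gamma(s_{gi},s'_{gj})\ge cy_g\,\mathbb E\,\Gamma\Big(\frac1{1+N_1},\frac1{1+N_2}\Big).$$
3. If $c=1$ and $\psi$ is concave and nondecreasing, then $\mathbb E[\psi(s_{gi})\mid g\in S]\ge\mathbb E\,\psi(1/(1+N))$. The same holds for columns.

Lemma 3.2 is proved in Appendix A2.2, and Theorem 3.1(a) in Appendix A2.3. For $K\ge4/\epsilon^3$ the guarantee holds against $\mathrm{REL}$, so the relaxation also certifies the quality of the plan.

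### 3.2 Learning Column-wise and Matroid-Sparse Transport Plans

Now require $S$ to be independent in a matroid on $[M]$, and let $\mathrm{OPT}$ be the corresponding optimum. We solve (5) over the matroid polytope and apply swap rounding (Appendix A1).

**Theorem 3.3.** For every $\epsilon>0$, one can find an independent set $S$ with $\mathbb EF(S)\ge(r-\epsilon)\,\mathrm{OPT}$ in polynomial time, where:

**(a)** $r=3/2-3/e=0.3963\ldots$ for every matroid and every model;

**(b)** $r=\exp(-\mathbb E\log(1+N))=0.5636\ldots$ for every matroid and KL penalties;

**(c)** $r=\rho_1$ when at most $K_2$ groups may be chosen in each column, and each group is a single entry or the copies of one entry across scenarios.

The proof is in Appendix A2.4. It also shows that convex entrywise regularizers, such as ridge or entropic terms, can be included. Part (a) is then unchanged. Part (c) and Theorem 3.1(a) with $c=1$ hold with $\beta$ in place of $\rho_1$.

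### 3.3 Computational Cost

We assume that the gains can be evaluated to any fixed relative accuracy in polynomial time. Then (5) reduces to a linear program.

The point $y_g=1/M$, $a_{ij}=\mu_i/(nM)$, $b_{ij}=\nu_j/(mM)$ is feasible. Mix it into a near-optimal solution with weight $\epsilon$, and round all masses down to geometric grids of ratio $1-\epsilon$. Each step loses at most a factor $1-\epsilon$.

Each entry therefore needs $O(\epsilon^{-2}\log^2(mn/\epsilon))$ grid points $p\in\mathbb R_+^2$. Write $(a_e,b_e)=\sum_pz_{ep}\,p$ with $z\ge0$, and maximize $\sum_{e,p}z_{ep}\Gamma_e(p)$. By concavity and homogeneity, this objective never exceeds the true one. With $y$ fixed, the same method evaluates $F(S)$.

## 4. Related Works

Group penalties on transport plans appear in Courty et al. (2017), Blondel et al. (2018) and Luo et al. (2023). Explicit cardinality constraints appear in Liu et al. (2023) and Manupriya et al. (2024). Our objective follows the latter paper. Among its MMD penalties, our framework covers the Kronecker kernel but not general kernels.

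The closest algorithmic work is the contention resolution scheme of Bruggmann and Zenklusen (2022) for bipartite matchings; see also Guruganesh and Lee (2017). The use of Poisson multiplicities and the constant $\beta$ come from that line of work. Lemma 3.2 extends the scheme to unequal masses, groups of entries and arbitrary gains.

Bruggmann and Zenklusen prove that $\beta$ is optimal among monotone schemes. For independently sampled edges, Nuti and Vondrák (2023) do better: they obtain $0.509$, and $0.544$ when all probabilities vanish. Theorem 3.1(b) shows that for groups, $\beta$ is a barrier for all efficient algorithms.

Feige (1998) proved the threshold $1-1/e$ for coverage. Barman et al. (2021) extended it to a Poisson ratio for concave coverage, and their theorem is the model for ours. Coverage objectives are submodular sums of local terms. A transport plan, in contrast, can be re-optimized along long alternating paths. Our reduction builds an invariant that these paths preserve, so re-optimization does not improve on local sharing.

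Process flexibility design goes back to Jordan and Graves (1995). DeValve et al. (2023) gave its first constant-factor guarantee, for greedy heuristics. Hardness at $1-1/e$ follows from coverage, and we know of no earlier bound below that value.

## 5. Applications

### 5.1 Thresholds of Standard Models

Table 1 evaluates (3). Positive constants in front of a gain do not affect the ratio and are omitted.

**Table 1.** Exact thresholds for Problem (2).

| Marginal penalty | Gain | $\rho_1$ | $\rho_c$ | $c$ needed for $1-\epsilon$ |
|---|---|---|---|---|
| One marginal only | $a$ | $0.632$ | $1-e^{-c}$ | $\log(1/\epsilon)$ |
| KL, equal weights | $\sqrt{ab}$ | $0.598$ | $(\mathbb E\sqrt N)^2/c$ | $\sim1/(4\epsilon)$ |
| $\chi^2$ or squared $\ell_2$ | $ab/(a+b)$ | $0.568$ | $1-(1-e^{-2c})/(2c)$ | $\sim1/(2\epsilon)$ |
| Partial OT or total variation | $\min(a,b)$ | $0.476$ | $\mathbb E\min(N_1,N_2)/c$ | $\sim1/(\pi\epsilon^2)$ |

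The calculations use the identity $c\,\mathbb Ef(1+N)=\mathbb E[Nf(N)]$. The asymptotics for KL and partial OT follow from the central limit theorem.

**KL.** With weights $\lambda_1,\lambda_2$, formula (1) gives a multiple of $a^\theta b^{1-\theta}$, where $\theta=\lambda_1/(\lambda_1+\lambda_2)$. Hence $\rho_c=\mathbb E[N^\theta]\,\mathbb E[N^{1-\theta}]/c$.

**Quadratic penalties.** The ratio at $(a,b)$ is $c\,\mathbb E[1/(1+\theta N_1+(1-\theta)N_2)]$, where $\theta=b/(a+b)$. This is convex in $\theta$ and symmetric about $1/2$, so it is smallest there. The squared $\ell_2$ penalty is MMD with the Kronecker kernel. It is obtained by taking unit reference masses and moving its linear terms into the cost.

**Partial OT and total variation.** For hard capacities, and for total variation with equal weights and nonnegative costs, the gain is a multiple of $\min(a,b)$. The lower bound in (4) is attained at $a=b$.

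### 5.2 Designing Topology

In sparse process flexibility design (SPFD), we are given supplies $\mu$, profits $P\ge0$ and demand scenarios $\nu^1,\dots,\nu^z$. We choose at most $l$ links so as to maximize the average profit:

$$\max_{|E|\le l}\ \frac1z\sum_{k=1}^z\max\big\{\langle P,\gamma\rangle:\ \gamma\ge0,\ \operatorname{supp}\gamma\subseteq E,\ \gamma\mathbf 1\le\mu,\ \gamma^\top\mathbf 1\le\nu^k\big\}.$$

This is the design problem of Luo et al. (2023) and Manupriya et al. (2024), in the form where supply may stay idle and unmet demand is lost.

Let $w_0=0.5671\ldots$ solve $w_0=e^{-w_0}$, and put

$$\kappa=2-2w_0-w_0^2=0.54406\ldots$$

This is the matched fraction of a random graph of average degree one (Karp and Sipser, 1981).

**Theorem 5.1.** For every $\epsilon>0$, SPFD has a randomized polynomial-time $(\beta-\epsilon)$-approximation. It is NP-hard to approximate within $\kappa+\epsilon$, even with unit supplies and with demands and profits in $\{0,1\}$.

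For the algorithm, place the scenarios in diagonal blocks, drop the zero demands, and group the copies of each link. Theorem 3.1(a) then applies. The hardness needs a separate reduction, because each group now has only one entry per scenario. It is given in Appendix A2.6.

## 6. Conclusion

The Poisson ratio (3) determines the approximability of group-sparse UOT and its trade-off with the budget. Whenever the gain is nonlinear, the problem is strictly harder to approximate than monotone submodular maximization.

Three questions remain open. The threshold of SPFD is located here only within $[\beta,\kappa]$. For general matroids, our guarantees fall below $\rho_1$. For a single plan with single-entry groups, our algorithms apply, but we do not claim that they are optimal.

## A1. Background

We use three published results.

**Label Cover** (Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph on $U\cup U'$ with a map $\pi_{vu}:[L]\to[R]$ on each edge, where $v\in U$ and $u\in U'$. A labeling satisfies an edge if its map sends the label of $v$ to the label of $u$. For every $\delta>0$, there are $L,R$ for which it is NP-hard to distinguish the following cases:

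- YES: some labeling satisfies all edges.
- NO: every labeling satisfies at most a $\delta$ fraction of the edges.

Disjoint copies and unused labels let us take $|U|$ and $R$ as large as needed.

We use the NO case as follows. Give every $v$ a randomized rule that outputs a label or fails. Choose a uniform $u$ and two independent uniform neighbors, and run their rules independently. Then

$$\Pr[\text{both output labels, and these have the same projection}]\le\delta.\tag{A1}$$

Indeed, the second projection defines a randomized labeling of $U'$.

**Swap rounding** (Chekuri et al., 2010). Given $y$ in a matroid polytope, one can sample in polynomial time an independent set $S$ with marginals $y$ such that $\mathbb EH(S)\ge\mathbb EH(S_{\rm ind})$ for every submodular $H$. Here $S_{\rm ind}$ has independent coordinates with marginals $y$. Dummy elements reduce this statement to the one for base polytopes, which does not need monotonicity.

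**Correlation decay** (Bayati et al., 2007). For a graph $H$, let $Z(H)=\sum_Q\zeta^{|Q|}$, summed over its matchings $Q$. Fix $\zeta>0$ and a degree bound. The radius-$k$ ball around a vertex $x$ determines $Z(H-x)/Z(H)$ up to an error that tends to zero as $k\to\infty$, uniformly in $H$.

## A2. Proofs of the Theoretical Results

### A2.1 Properties of gains, Lemma 2.1 and inequality (4)

Concavity and homogeneity make every gain superadditive:

$$\sum_k\Gamma(a_k,b_k)\le\Gamma\Big(\sum_ka_k,\sum_kb_k\Big).\tag{A2}$$

Gains are also supermodular on the open quadrant. With $f=\Gamma(\cdot,1)$ and $a'>a$,

$$\Gamma(a',b)-\Gamma(a,b)=\int_a^{a'}f'(u/b)\,du,$$

which is nondecreasing in $b$ because $f'$ is nonincreasing.

*Proof of Lemma 2.1.* The function $(t,a)\mapsto a[\varphi_1(0)-\varphi_1(t/a)]$ is concave, homogeneous and nondecreasing in $a$. The same holds for $\varphi_2$. Maximizing over $t$ preserves these properties, and $t=0$ shows that $\Gamma_e\ge0$.

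Fix a plan $\gamma$. If $\sum_ja_{ij}\le\mu_i$, then superadditivity and monotonicity give

$$\sum_ja_{ij}\big[\varphi_1(0)-\varphi_1(\gamma_{ij}/a_{ij})\big]\le\mu_i\big[\varphi_1(0)-\varphi_1((\gamma\mathbf 1)_i/\mu_i)\big].$$

Equality holds when $\mu_i$ is split in proportion to the entries $\gamma_{ij}$, and trivially for a zero row. Columns behave in the same way. Exchanging the suprema over $\gamma$ and $(a,b)$ proves the lemma. ∎

*Proof of (4).* We have $\Gamma(sa,s'b)\ge\min(s,s')\,\Gamma(a,b)$ and

$$c\,\mathbb E\frac1{1+\max(N_1,N_2)}=\frac1c\,\mathbb E\frac{N_1N_2}{\max(N_1,N_2,1)}=\frac1c\,\mathbb E\min(N_1,N_2).$$

This gives the lower bound.

For the upper bound, majorize $\Gamma$ by a linear function that agrees with it at $(a,b)$, and use $c\,\mathbb E[1/(1+N)]=1-e^{-c}$. Equality forces agreement at all points $(a/k,b/l)$ with positive integers $k,l$. The rays through these points are dense, so $\Gamma$ is then linear on the open quadrant. ∎

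### A2.2 Proof of Lemma 3.2

Couple the selection of $g$ with a Poisson variable $q_g$ of mean $cy_g$, so that $q_g\ge1$ implies $g\in S$. Do this independently for each group. It is possible because $1-e^{-cy_g}\le\min(1,cy_g)$. For $g\in S$ we have $\mathbb E[q_g\mid S]=\max(1,cy_g)$.

Let $q^{-g}$ be $q$ with its $g$-th coordinate lowered by one. Define

$$X_i(q)=\int_0^1\prod_g(1-u\ell_{gi})^{q_g}\,du,\qquad s_{gi}=\mathbb E\big[q_gX_i(q^{-g})\mid S\big],$$

where terms with $q_g=0$ vanish. Define $Y_j$ and $s'_{gj}$ in the same way from $\ell'$. The stated range and dependence of the shares are immediate.

*Property 1.* Differentiating the product gives

$$\sum_g\ell_{gi}\,q_gX_i(q^{-g})=1-\prod_g(1-\ell_{gi})^{q_g}\le1.$$

Now take the conditional expectation.

*Property 2.* Use Jensen's inequality, homogeneity and the Poisson identity $\mathbb E[q_gf(q^{-g})]=cy_g\,\mathbb Ef(q)$. They give

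$$\mathbb E\,\Gamma(s_{gi},s'_{gj})\ge cy_g\,\mathbb E\,\Gamma\big(X_i(q),Y_j(q)\big).$$

View $q_k$ as a number of copies of group $k$. Give each copy a row mark with probability $\ell_{ki}$ and, independently, a column mark with probability $\ell'_{kj}$. Let $D$ and $D'$ count the two kinds of marks. Since $1/(1+D)=\int_0^1(1-u)^D\,du$, we have $X_i(q)=\mathbb E[1/(1+D)\mid q]$, and likewise for $Y_j$. A second use of Jensen's inequality gives

$$\mathbb E\,\Gamma(X_i,Y_j)\ge\mathbb Ef(D,D'),\qquad\text{where } f(d,d')=\Gamma\Big(\frac1{1+d},\frac1{1+d'}\Big).$$

By Poisson splitting, $D=Z+A$ and $D'=Z+B$ with $Z,A,B$ independent and Poisson. Let $Z'$ be an independent copy of $Z$. The function $f$ is supermodular, so

$$f(Z+A,Z+B)+f(Z'+A,Z'+B)\ge f(Z+A,Z'+B)+f(Z'+A,Z+B).$$

Hence making $D$ and $D'$ independent can only lower $\mathbb Ef$. Their means are at most $c$, and $f$ is nonincreasing. Therefore $\mathbb Ef(D,D')\ge\mathbb Ef(N_1,N_2)$.

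*Property 3.* If $c=1$ and $g\in S$, then $\mathbb E[q_g\mid S]=1$. So $s_{gi}$ is a weighted average of the values $X_i(q^{-g})$, and

$$\mathbb E[\mathbf 1_{g\in S}\,\psi(s_{gi})]\ge\mathbb E[q_g\psi(X_i(q^{-g}))]=y_g\,\mathbb E\psi(X_i(q))\ge y_g\,\mathbb E\psi\Big(\frac1{1+N}\Big).\qquad∎$$

### A2.3 Proof of Theorem 3.1(a)

Enumeration handles $K<4/\epsilon^3$. Otherwise, let $(y,a,b)$ be the scaled solution from Step 2. For $e=(i,j)\in G_g$, define the gain

$$\widehat\Gamma_e(s,s')=\Gamma_e(sa_e/y_g,\ s'b_e/y_g).$$

Allot to $e$ the masses $s_{gi}a_e/y_g$ and $s'_{gj}b_e/y_g$. This is feasible by Property 1. By Property 2, its expected gain is at least

$$c\,\mathbb E\,\Gamma_e\Big(\frac{a_e}{1+N_1},\frac{b_e}{1+N_2}\Big)\ge\rho_c\,\Gamma_e(a_e,b_e).$$

If $a_eb_e=0$, the left side equals $(1-e^{-c})\Gamma_e(a_e,b_e)$, so the inequality follows from (4).

It remains to account for Step 4. The mean and variance of $|S\setminus\{g\}|$ are at most $(1-\epsilon)cK$. By Chebyshev's inequality,

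$$\Pr\big[\,|S|>cK\mid g\in S\,\big]\le\frac{cK}{(\epsilon cK-1)^2}\le\frac\epsilon c.$$

Entry $e$ is selected with probability $\min(1,cy_g)$, and it then gains at most $\max(1,cy_g)\,\Gamma_e(a_e,b_e)/y_g$. Its expected loss in Step 4 is thus at most $\epsilon\,\Gamma_e(a_e,b_e)$. Summing over entries gives $\mathbb EF(S)\ge(\rho_c-3\epsilon)\,\mathrm{REL}$. Rescale $\epsilon$. ∎

### A2.4 Proof of Theorem 3.3

For concave functions $\psi_g$ and numbers $\ell_g\ge0$, consider

$$H(T)=\sup\Big\{\sum_{g\in T}\psi_g(\sigma_g):\ \sum_{g\in T}\ell_g\sigma_g\le1,\ \ 0\le\sigma_g\le1\Big\}.\tag{A3}$$

We claim that $H$ is submodular. Lagrangian duality gives

$$H(T)=\min_{\lambda\ge0}\Big\{\lambda+\sum_{g\in T}\chi_g(\lambda)\Big\},$$

where $\chi_g(\lambda)=\sup_{\sigma\in[0,1]}\{\psi_g(\sigma)-\lambda\ell_g\sigma\}$ is nonincreasing. Given minimizers for two sets, use the larger one for their union and the smaller one for their intersection. This proves the claim.

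*Parts (a) and (b).* Put $W_e=\widehat\Gamma_e(1,1)$ and drop the entries with $W_e=0$. Suppose that $\psi,\psi'$ are concave and nondecreasing, and that

$$\widehat\Gamma_e(s,s')\ge W_e\,[\psi(s)+\psi'(s')]\quad\text{on }[0,1]^2.$$

For row $i$, define $H_i$ by (A3), with loads $\ell_{gi}$ and with $\psi_g=\psi\cdot\sum_{j:(i,j)\in G_g}W_{ij}$. Define $H'_j$ in the same way from $\psi'$. Then $F\ge\sum_iH_i+\sum_jH'_j$, and the right side is submodular.

Swap rounding lets us pass to $S_{\rm ind}$. Properties 1 and 3 of Lemma 3.2 then give the ratio $\mathbb E[(\psi+\psi')(1/(1+N))]$.

For (a), take $\psi(s)=\psi'(s)=\min(s,\tfrac12)-\tfrac14$. Then $\psi(s)+\psi'(s')\le\min(s,s')$, and the ratio is $3/2-3/e$.

For (b), we have $\widehat\Gamma_e(s,s')=W_e\,s^\theta s'^{\,1-\theta}$. Let $\tau=\exp(-\mathbb E\log(1+N))$. Take $\psi$ and $\psi'$ to be $\theta$ and $1-\theta$ times the function $\tau(1+\log(s/\tau))$. The required inequality follows from $u\ge\tau(1+\log(u/\tau))$, and the ratio is $\tau$.

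*Part (c).* Apply swap rounding independently in each column. Fix a scenario and a column $j$. For an entry $e=(i,j)$ of group $g$, put

$$\psi_g(\sigma)=\mathbb E\big[\widehat\Gamma_e(s_{gi},\sigma)\mid g\in S\big].$$

The other groups meeting row $i$ lie in distinct columns other than $j$. They are therefore selected independently of one another and of column $j$, exactly as in $S_{\rm ind}$.

Define $H'_j$ by (A3) with these functions and the loads $\ell'_{gj}$. Use the shares $s_{gi}$ in the rows and optimize the shares in each column. This gives $\mathbb EF(S)\ge\sum_j\mathbb EH'_j(S)$, summed over the columns of all scenarios. By submodularity, $\mathbb EH'_j(S)\ge\mathbb EH'_j(S_{\rm ind})$.

Finally, substitute $\sigma_g=s'_{gj}(S_{\rm ind})$, which depends only on column $j$. Property 2 gives the ratio $\rho_1$. ∎

*Regularizers.* Add to $\mathcal U$ a convex function of each entry that vanishes at zero, and subtract it inside (1). The identity in Lemma 2.1 still holds. The function $\Gamma_e$ stays concave, nondecreasing and nonnegative, but it need not be homogeneous.

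Use the objective $\sum y_g\Gamma_e(a_e/y_g,b_e/y_g)$ in (5), and add the constraints $\sum_pz_{ep}\le y_g$ in Section 3.3. For $c=1$, all shares lie in $[0,1]$, where $\widehat\Gamma_e(s,s')\ge W_e\min(s,s')$. The proofs above apply to this minorant, whose Poisson ratio is $\beta$.

### A2.5 Proof of Theorem 3.1(b)

Fix $\Gamma\in\mathcal G$ and rational $a,b>0$ that nearly attain (3). Let $\Phi(c)$ denote the numerator in (3), which is continuous in $c$. For a small $\eta>0$, we reduce Label Cover to instances with the following gap:

- YES: some $K$ diagonals have value at least $(1-\eta)^2\,\Gamma(a,b)$.
- NO: any $cK$ diagonals have value at most $\Phi(c)+o(1)$ as $\eta\to0$.

**Step 1: tests.** Set $T=\lceil c/\eta^2\rceil$ and $D_1=1$. For $k\in[T]$, define

$$h_k=\lceil2D_k^2/\eta^3\rceil,\qquad D_{k+1}=\lceil ch_k/\eta\rceil.$$

Put $t=h_T$, and use Label Cover with soundness $\delta=\eta/(h_TD_{T+1})^2$.

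A *color* is a pair $(\mathbf v,\lambda)\in U^t\times[L]^t$. Each color will be a diagonal, and the budget is $K=|U|^t$.

A *probe* of $u\in U'$ places a uniform neighbor $v$ of $u$ at a uniform position of an otherwise uniform tuple $\mathbf v$. It projects $\lambda$ to $[R]$ by applying $\pi_{vu}$ at that position. This padding is a form of fortification (Moshkovitz, 2014).

A *test* consists of a uniform $k\in[T]$, a uniform $u$, and $h=h_k$ independent probes of $u$. We call the probes its *slots*.

Suppose that at most $cK$ colors are chosen. Let $\Lambda(\mathbf v)$ be the list of labels chosen for $\mathbf v$. Call a test *good* if its lists have total size at most $(c+2\eta)h$, and no two labels from different slots have the same projection.

**Claim.** In the NO case, a test is good with probability at least $1-4\eta$.

Each probe has a uniform tuple, so $\mathbb E|\Lambda|\le c$. We bound four failure events.

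- *Long lists.* Some list is longer than $D_{k+1}$ with probability at most $hc/D_{k+1}\le\eta$.
- *Medium lists.* The ranges $(D_k,D_{k+1}]$ are disjoint. Averaged over $k$, lists with size in this range contribute at most $c/T\le\eta^2$ per slot. Their total size exceeds $\eta h$ with probability at most $\eta$.
- *Short lists.* Let $f=|\Lambda|\,\mathbf 1_{|\Lambda|\le D_k}$, and let $f_j$ be its conditional mean given coordinate $j$ of a uniform tuple. Orthogonality gives $\sum_j\operatorname{Var}f_j\le D_k^2$. The mean of $f$ for a probe of $u$ is the average of $t^{-1}\sum_jf_j$ over the neighbors of $u$, so its variance is at most $D_k^2/t$. Hence the average of $f$ over the slots has variance at most $D_k^2(1/t+1/h)\le\eta^3$. It exceeds $c+\eta$ with probability at most $\eta$.
- *Equal projections.* Apply (A1) to the rule that completes $v$ to a probe, draws a uniform label from its list, and reads the position of $v$. Two lists of size at most $D_{k+1}$ share a projection somewhere in the test with probability at most $h^2D_{k+1}^2\delta\le\eta$.

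This proves the claim. We discard the tests in which a tuple repeats. Their probability is at most $h_T^2/|U|$, which we may assume is at most $\eta$.

**Step 2: the gadget of a test.** A *state* $\omega\in\Omega=([h]^2)^R$ assigns an ordered pair of slots $\omega_r$ to each $r\in[R]$. Let $\tau_r$ swap the two members of $\omega_r$. These maps commute.

Let $J=[h]\times[L]^t$. For $j=(s,\lambda)\in J$, let $r(j)$ be the projection of $\lambda$ in slot $s$. Let $g(j)$ be the color formed by $\lambda$ and the tuple of slot $s$. Put $B=\lceil1/\eta\rceil$.

For every $\omega^0\in\Omega$ and $z\in\{0,\dots,B-1\}^J$, create a source and a target, both with state

$$\omega=\Big(\prod_j\tau_{r(j)}^{z_j}\Big)\omega^0.$$

For $j=(s,\lambda)$, join source $(\omega^0,z)$ to target $(\omega^0,z+e_j)$ if that target exists and the first member of $\omega_{r(j)}$ is $s$. This entry has gain $\Gamma$ and color $g(j)$, and its target has state $\tau_{r(j)}\omega$. All other entries have gain zero.

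If the test has probability $p$, spread mass $pa$ evenly over its sources and $pb$ over its targets. The resulting point masses depend only on $k$. Replicating the gadgets polynomially many times makes them uniform.

**Step 3: colors become diagonals.** Number the colors $1,\dots,Q$. Put $n_0=h_TL^t$ and $B_0=2Bn_0Q^{n_0}+1$, and define

$$d_g=\sum_{u=0}^{n_0-1}g^uB_0^u.$$

Give $(\omega^0,z)$ the index $o+\sum_jz_jd_{g(j)}$. The offsets $o$ separate different gadgets and different values of $\omega^0$.

These indices are distinct. If $z$ and $z'$ had the same index, comparing coefficients of the powers of $B_0$ would give $\sum_j(z_j-z'_j)g(j)^u=0$ for all $u<n_0$. The Vandermonde determinant then forces $z=z'$.

The entries of color $g$ now lie on the diagonal with displacement $d_g$, and these displacements are distinct. Unused indices have only zero-gain entries. All sizes are polynomial for fixed $\eta$.

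**Step 4: the YES case.** For each tuple, choose the label given by a satisfying labeling. In any test, all slots project to the same $r$.

A source can use only the slot that comes first in its pair $\omega_r$. A target can use only the slot that comes second in its pair. The chosen entries therefore form a matching. The state of a uniform source is independent of $z$, so the boundary of the box leaves only a $1/B$ fraction of the sources unmatched. The total value is at least $(1-\eta)^2\,\Gamma(a,b)$.

**Step 5: the NO case.** Normalize a gadget to total masses $a$ and $b$. By (A2), its value never exceeds $\Gamma(a,b)$.

Consider a good test. Let $A\subseteq[R]$ be the set of projections of the chosen labels. Each $r\in A$ comes from a single slot $s_r$. Enlarge $A$, with arbitrary slots, to size $n=\lfloor(c+2\eta)h\rfloor$.

Call a state *degenerate* if $\omega_r=(s_r,s_r)$ for some $r\in A$. Swaps preserve degeneracy, and degenerate states have probability at most $n/h^2$. They contribute at most $(n/h^2)\,\Gamma(a,b)$.

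A nondegenerate state has *type* $(x,y)$ if $s_r$ comes first in $\omega_r$ for exactly $x$ indices $r\in A$, and second for exactly $y$ of them. The probability of this type is

$$q(x,y)=\frac{n!\,h^{-x-y}(1-1/h)^{2n-x-y}}{x!\,y!\,(n-x-y)!}\le e^{2c'/h}\,e^{-2c'}\frac{c'^{\,x+y}}{x!\,y!},\qquad c'=\frac n{h-1}.$$

A chosen entry moves one $s_r$ from first place to second place. So sources of type $(x+1,y)$ are joined only to targets of type $(x,y+1)$. By (A2), any allotment on the nondegenerate states has value at most

$$\sum_{x,y\ge0}\Gamma\big(a\,q(x+1,y),\ b\,q(x,y+1)\big)\le e^{2c'/h}\,\Phi(c').$$

As $\eta\to0$, we have $h\to\infty$ and $c'\to c$, uniformly in $k$. The tests that are not good contribute at most $4\eta\,\Gamma(a,b)$. The total is therefore at most $\Phi(c)+o(1)$. ∎

### A2.6 Proof of the hardness in Theorem 5.1

We first let a scenario specify its active plants as well as its active products. Step 4 removes this freedom.

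Fix $\epsilon>0$, and choose $h,D,\delta$ with $1/h+h/D+D^2\delta\le\epsilon$. Take Label Cover with soundness $\delta$, and put $\Delta=RL$. We then choose large constants $\zeta$, $k$ and $n$, in this order. Last, we choose a prime $q=O(|U|L)$ for which $q/(|U|L)$ is sufficiently large.

**Step 1: the network and its scenarios.** Identify the colors $U\times[L]$ with distinct nonzero elements of $\mathbb F_q$. The plants and the products are two copies of $\mathbb F_q^{n+2}\setminus\{0\}$. A plant and a product form a link of unit profit if their inner product is a color.

Every vertex has $q^{n+1}$ links of each color, so every color has the same total number $E_0$ of links. A design with $c|U|E_0$ links has *density* $c$. The budget is density one.

A scenario is sampled as follows.

1. Choose a uniform $u\in U'$ and independent uniform neighbors $v_1,\dots,v_h$.
2. Take $n$ left and $n$ right nodes. Assign each *signature* in $[h]^R$ equally often on each side.
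3. For every $s\in[h]$ and $\lambda\in[L]$, put $r=\pi_{v_su}(\lambda)$. Draw an independent uniform perfect matching between the left and right nodes whose signature equals $s$ at $r$, and color it $(v_s,\lambda)$. Delete parallel edges, whose expected number is bounded independently of $n$.
4. Give the left nodes independent uniform vectors. Give each right node a uniform vector whose inner products with its neighbors equal the edge colors.

The scenario is empty if the left vectors are linearly dependent, if the right vectors are not distinct and nonzero, or if a nonadjacent pair forms a link. This has probability $O(n^2|U|L/q)$. Otherwise the assigned vectors are the active plants and products, each of unit mass. Their graph has degree at most $\Delta$. The sample space has polynomial size, and we list it with multiplicities.

In the YES case, choose all links whose colors belong to a satisfying labeling. This design has density one. Its edges form a perfect matching before the deletions, so its expected value is at least $(1-\epsilon)n$.

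**Step 2: a local inequality in the NO case.** The radius-$(k+2)$ neighborhood of a uniform node is, within total variation $\epsilon/\Delta$, that of the following random tree. The root has a uniform signature and a uniform nonzero vector. Each node has the edges prescribed by its signature. Across an edge $(s,\lambda)$, the child's signature is uniform subject to having value $s$ at $\pi_{v_su}(\lambda)$. Its vector is uniform subject to the prescribed inner product. These choices are independent.

For signatures, this follows by exposing a bounded number of matching edges and letting $n\to\infty$. For vectors, extend the neighborhood so that it contains all neighbors of its right nodes. Conditioned on linear independence of its left vectors, both laws are uniform on the solutions of the same edge equations. Under either law, dependence has probability $O(n/q)$.

Fix a design of density $c$. Flag some of its edges at the root, where each flag depends only on the subtree through that edge and on independent randomness attached to it. Let $X$ count the flagged edges. We claim that

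$$\Pr[X\ge1]-w_0\,\mathbb EX\le1-w_0-w_0^2+\epsilon(1+c).\tag{A4}$$

Condition on $u,v_1,\dots,v_h$ and the root vector. Split the root's edges into blocks according to $r$. The blocks and their subtrees are independent. Let $p_r$ be the probability that block $r$ contains a flag. The conditional left side of (A4) is at most

$$1-e^{-\sum_rp_r}-w_0\sum_rp_r+\min\Big(1,\sum_rp_r^2\Big).$$

The maximum of $1-e^{-x}-w_0x$ is $1-w_0-w_0^2$. It remains to bound the mean of the last term.

Let $f_{v,\lambda}$ be the fraction of the root vector's links of color $(v,\lambda)$ that lie in the design. Put

$$m_v=\sum_\lambda f_{v,\lambda},\qquad t_s(r)=\min\Big(1,\sum_{\lambda:\,\pi_{v_su}(\lambda)=r}f_{v_s,\lambda}\Big).$$

Then $\mathbb Em_{v_s}=c$ and $p_r\le h^{-1}\sum_st_s(r)$. Some $m_{v_s}$ exceeds $D$ with probability at most $hc/D$. Outside that event, expand the bound on $\sum_rp_r^2$.

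The diagonal terms contribute at most $c/h$ in expectation. For the other terms, fix the root vector, which is independent of $u$ and the $v_s$. When $m_v\le D$, label $v$ by $\lambda$ with probability $f_{v,\lambda}/D$. By (A1), these terms contribute at most $D^2\delta$. This proves (A4).

**Step 3: interpolation to stars.** We use an interpolation in the style of Franz and Leone (2003). For a graph $H$, put

$$\Psi(H)=\frac{\log Z(H)}{\log(1+\zeta)}.$$

All graphs below have at most $\Delta n$ edges and matching number at most $n$. For large $\zeta$, the value $\Psi$ is therefore within $\epsilon n$ of the matching number.

Start from the design edges of a scenario. Visit the left nodes in the order of independent uniform times. When a node is visited, delete it. Replace each of its design edges, independently with probability $w_0$, by a pendant edge at the right endpoint.

Consider one visit. Let $H$ be the current graph without the visited node, and put $\xi_y=Z(H-y)/Z(H)$ for its neighbors $y$. Before the visit, the partition function is $Z(H)(1+\zeta\sum_y\xi_y)$. Adding a pendant edge at $y$ multiplies it by $1+\zeta\xi'_y$, where $\xi'_y$ is the same ratio in the graph built so far.

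Suppose that the neighborhood is a tree. By correlation decay, $\xi_y$ and $\xi'_y$ are both close to the ratio $\tilde\xi_y$ computed in the depth-$k$ subtree of $y$. Put

$$b_y=\frac{\log(1+\zeta\tilde\xi_y)}{\log(1+\zeta)}\in[0,1].$$

For large $\zeta$ and then large $k$, the expected decrease in $\Psi$ is at most

$$\max_yb_y-w_0\sum_yb_y+\epsilon=\int_0^1\big(\mathbf 1_{X_\tau\ge1}-w_0X_\tau\big)\,d\tau+\epsilon,$$

where $X_\tau=|\{y:b_y>\tau\}|$ and an empty maximum is zero. Conditioned on the time of the visit, (A4) applies to each $X_\tau$. So the $n$ visits decrease $\mathbb E\Psi$ by at most $n[1-w_0-w_0^2+O(\epsilon)(1+c)]$.

The final graph is a union of stars. Its matching number is the number of right nodes with a pendant edge. Apply (A4) at a right node and flag its retained edges, so that $\mathbb EX=w_0c$. Adding the two bounds shows that the expected value of the design is at most

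$$n\big[2(1-w_0-w_0^2)+c\,w_0^2+O(\epsilon)(1+c)\big].\tag{A5}$$

This is affine in $c$, and at $c=1$ it equals $(\kappa+O(\epsilon))\,n$.

**Step 4: fixed supplies.** Let $\mathcal A$ be the set of plants. Assign them codewords over a constant alphabet such that any two agree in at most a $1/(2n)$ fraction of positions. Choose the length to be $O(\log|\mathcal A|)$ and at least $2\log_2(|\mathcal A|/\epsilon)$. The greedy Gilbert–Varshamov construction does this in polynomial time.

Let $I$ be the set of position–symbol pairs, and let $I_p\subseteq I$ describe the codeword of plant $p$. For any set $A$ of $n$ plants and any $p\notin A$,

$$|I_p\setminus I_A|\ge\log_2(|\mathcal A|/\epsilon),\qquad\text{where } I_A=\bigcup_{p'\in A}I_{p'}.\tag{A6}$$

The new products are the pairs $(t,x)$, where $t$ is an old product and $x\in\{0,1\}^I$. The new plants are the pairs $(p,x|_{I\setminus I_p})$, each with supply one in every scenario. For each old link $(p,t)$ and each $x$, link $(p,x|_{I\setminus I_p})$ to $(t,x)$. Multiply the budget by $2^{|I|}$. A new design is then a family of old designs, one for each $x$, with average density at most one.

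Consider an old scenario with plant set $A$. For each way of fixing the coordinates in $I_A$, let $\mathcal X$ be the resulting subcube. Create a scenario with unit demand at $(t,x)$ for all active $t$ and all $x\in\mathcal X$.

For $p\in A$, distinct points of $\mathcal X$ give distinct plants. These plants therefore carry $|\mathcal X|$ disjoint copies of the old scenario. By (A6), at most $\epsilon|\mathcal X|$ other plants are linked to any demand.

Sum over the subcubes and divide by $2^{|I|}$. The result is within $\epsilon$ of the average value of the old designs in that scenario. Since (A5) is affine in the density, the gap between $(1-\epsilon)n$ and $(\kappa+O(\epsilon))\,n$ is preserved. The new instance has polynomial size. ∎
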